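# Lower Bounds for Causal Effect Identification in Cluster DAGs with Marginal Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster DAGs (C-DAGs) let an analyst reason about interventions without specifying the causal structure inside groups of variables. Anand et al. (2023) showed that the standard polynomial-time tools remain complete on these graphs. However, a C-DAG can connect clusters that are separated in the underlying diagram, and so miss identifiable effects. We determine the cost of the simplest repair, which adds a list of pairs of clusters known to be marginally d-separated. With $k$ clusters of unknown size, deciding whether an effect is identifiable in every compatible diagram becomes EXPTIME-complete. It can be done in time $2^{O(k)}$ and, unconditionally, not in time $O(c^k)$ for some $c>1$. With cluster sizes given in binary, the problem is coNEXPTIME-complete. In contrast, d-separation with unknown sizes is only coNP-complete, and its counterexamples need $O(k^2)$ variables. We also construct an adjustment formula that is correct for all compatible positive models with up to $2^{\Omega(k)}$ variables, although the effect is not identifiable in a larger compatible diagram.

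## 1 Introduction

Inferring the effect of a treatment from observational data requires assumptions, usually stated as a causal diagram. With many variables, few analysts can supply such a diagram. Anand, Ribeiro, Tian and Bareinboim (2023) therefore introduced C-DAGs, which specify edges only between clusters of variables. They proved that d-separation, do-calculus and the ID-algorithm are sound and complete for the class of diagrams that a C-DAG represents. The cost of inference is polynomial in the number of clusters, however large the clusters are.

They also observed that a path can be active in a C-DAG while all corresponding paths in the true diagram are blocked. An analyst may well know of such a separation. For example, two groups of measurements may be known to have no causal connection and no common cause, although the C-DAG links them through a third group. This knowledge concerns only clusters, and it can make an effect identifiable. It is natural to ask whether the completeness results can be extended to use it.

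In this paper we show that they can, but only at exponential cost. This holds already for the simplest kind of separation: two clusters and an empty conditioning set. Our contributions are as follows.

1. We define *annotated C-DAGs* and show that one diagram of exponential size decides d-separation and identifiability for the whole class (*Theorem 1*). Under pairwise faithfulness, an effect is determined by the data exactly when it is identifiable in every diagram of the class (*Theorem 2*).
2. With unknown cluster sizes, we show that d-separation is coNP-complete and has small counterexamples (*Theorem 3*).
3. With unknown sizes, we show that effect identification is EXPTIME-complete and needs time exponential in the number of clusters (*Theorem 4*). With known sizes, it is coNEXPTIME-complete for binary input and coNP-complete for unary input (*Theorem 5*).
4. Without any faithfulness assumption, we construct effects and counterfactuals that are given by one adjustment formula until the number of variables becomes exponential, and are then not identifiable (*Theorems 6 and 7*).

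### 1.1 Related work

Graphs over groups can miss independences among the groups (Parviainen and Kaski 2017; Wahl, Ninad and Runge 2024). The closest work is that of Anand et al. (2025; R-149), who enrich cluster graphs with independence information for causal discovery. Chikahara (2026) derives adjustment sets from such graphs in the absence of latent confounding. Our input is a plain list of separations, and we make no claim about their particular encodings.

Tikka, Helske and Karvanen (2023) and Nykänen et al. (2026) give conditions on the underlying diagram under which clustering loses no identifiability. Ferreira and Assaad (2025) and Yvernes et al. (2025) allow cycles between clusters. The latter show that three variables per cluster suffice to check each do-calculus rule. In our setting, counterexamples to identifiability can need exponentially many.

Identification is NP-hard given context-specific independences (Tikka, Hyttinen and Karvanen 2019). We know of no published lower bound for identification from C-DAGs with added separations.

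Our proofs borrow several ideas. Theorem 2 adapts the neighborhood ordering of Pearl and Wermuth (1994) and Textor, Idelberger and Liśkiewicz (2015). The hardness in Theorem 3 is the forbidden-pairs reduction of Gabow, Maheshwari and Osterweil (1976). We also use alternation (Chandra, Kozen and Stockmeyer 1981), succinct problems (Papadimitriou and Yannakakis 1986), and parity models in the style of Shpitser and Pearl (2006).

## 2 Preliminaries

**Notation.** Uppercase letters denote variables and boldface letters denote sets or clusters. A set of clusters is identified with the union of its clusters. A *diagram* is a finite acyclic directed mixed graph $G$ over variables $\mathbf V$, and $G[\mathbf A]$ is the subgraph induced by $\mathbf A$. Every vertex is its own ancestor and descendant. A *c-component* is a connected component under bidirected edges.

Disjoint sets $\mathbf A,\mathbf B$ are d-connected given $\mathbf Z$ if and only if some walk joins them with all its colliders in $\mathbf Z$ and all its non-colliders outside $\mathbf Z$ (Koster 2002). A *trek* is a walk without colliders, possibly of length zero. It consists of two directed paths whose initial vertices coincide or are joined by a bidirected edge. Marginal d-separation means that there is no trek.

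**Structural causal models.** Observed variables have finite domains, and exogenous variables are mutually independent. In a *model of $G$*, each variable is a function of its parents and of exogenous variables. Two variables share an exogenous variable only if a bidirected edge joins them. Functions may ignore arguments.

A model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$. A query is *identifiable in $G$* if any two positive models of $G$ with the same $P(\mathbf v)$ agree on it.

**C-DAGs.** Given a partition of $\mathbf V$ into clusters, draw a directed or bidirected edge between two distinct clusters whenever $G$ has such an edge between their variables. If the resulting graph $H$ is acyclic, it is a *C-DAG compatible with $G$*. We use two published results.

**Fact 1** (Anand et al. 2023, Theorems 1 and 7). *Every d-separation in $H$ holds in $G$. Every model of $G$ yields a model of $H$ with the same observational, interventional and counterfactual distributions over the clusters.*

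For an effect $P(\mathbf y\mid do(\mathbf x))$, let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$. Call a set $\mathbf F$ a *hedge* if

- $G[\mathbf F]$ is connected by bidirected edges,
- $\mathbf F$ properly contains a c-component $\mathbf K$ of $G[\mathbf D]$, and
- every vertex of $\mathbf F$ has a directed path to $\mathbf K$ within $\mathbf F$.

A hedge consists of ancestors of $\mathbf Y$. It also meets $\mathbf X$, since otherwise $\mathbf F\subseteq\mathbf D$ and so $\mathbf F=\mathbf K$.

**Fact 2** (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006). *The effect is identifiable in $G$ if and only if $G$ has no hedge. The ID-algorithm decides this in polynomial time.*

## 3 Annotated C-DAGs: Definition and Properties

**Problem Statement:** Given a C-DAG and some pairs of clusters known to be marginally d-separated, which inferences about the clusters are valid, and how hard is it to decide this?

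**Definition 1 (Annotated C-DAG).** An *annotated C-DAG* is a pair $(H,I)$, where $H$ is a C-DAG and $I$ is a list of unordered pairs of distinct, non-adjacent clusters. A *member* of $(H,I)$ is a diagram compatible with $H$ in which every listed pair is marginally d-separated. An effect is *identifiable in $(H,I)$* if it is identifiable in every member.

Cluster sizes are arbitrary unless stated otherwise. We write $k$ for the number of clusters, $\mathcal R$ for the set of clusters that occur in $I$, and $r=|\mathcal R|$.

**Remark 1.** One listed pair can change the answer. Let $H$ have the edges
$$\mathbf X\to\mathbf Y,\qquad \mathbf X\leftrightarrow\mathbf Z\leftrightarrow\mathbf Y,\qquad \mathbf Z\to\mathbf W\to\mathbf Y .$$
Then $\{\mathbf X,\mathbf Z,\mathbf Y\}$ is a hedge in $H$. Now list the pair $\{\mathbf X,\mathbf W\}$. Any back-door trek from $\mathbf X$ to $\mathbf Y$ would pass through $\mathbf W$, so no member has one. Hence $P(\mathbf y\mid do(\mathbf x))=P(\mathbf y\mid\mathbf x)$.

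An edge between variables is *permitted* if it lies inside a cluster or corresponds to an edge of $H$. A subset of $\mathcal R$ is *free* if it contains no listed pair. The *shadow* $\sigma(V)$ of a variable is the set of clusters in $\mathcal R$ that contain a descendant of $V$. The next diagram has one variable for each candidate shadow in each cluster.

**Definition 2 (Universal diagram).** For each cluster $\mathbf C$, the diagram $\widehat G$ has a variable $(\mathbf C,\mathcal S)$ for every free set $\mathcal S\supseteq\{\mathbf C\}\cap\mathcal R$. Between distinct variables it has

1. every permitted edge $(\mathbf C,\mathcal S)\to(\mathbf C',\mathcal S')$ with $\mathcal S'\subseteq\mathcal S$;
2. every permitted edge $(\mathbf C,\mathcal S)\leftrightarrow(\mathbf C',\mathcal S')$ with $\mathcal S\cup\mathcal S'$ free.

**Theorem 1 (Soundness and completeness of the universal diagram).** *The diagram $\widehat G$ is a member with at most $k2^r$ variables. A d-separation between sets of clusters holds in every member if and only if it holds in $\widehat G$. An interventional or counterfactual query about clusters is identifiable in every member if and only if it is identifiable in $\widehat G$.*

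When $I$ is empty, $\widehat G=H$, and we recover the setting of Anand et al. (2023).

**Remark 2.** Definition 1 follows their convention of asking for identifiability in each member. With a nonempty list, different members may need different formulas. A weak form of faithfulness lets the data select a correct one. Call a model of $G$ *pairwise faithful* if any two distinct variables joined by a trek in $G$ are dependent.

**Theorem 2 (Computing the effect from data).** *An effect between sets of clusters is identifiable in $(H,I)$ if and only if any two positive, pairwise faithful models of members, with the same clustered variables and the same $P(\mathbf v)$, agree on it. This also holds when cluster sizes are prescribed.*

All proofs are in the Appendix.

## 4 Annotated C-DAGs for $\mathcal L_1$-Inferences

At the associational layer, the list makes inference harder, but counterexamples stay small.

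**Theorem 3 (Complexity of d-separation).** *With unknown cluster sizes, deciding whether a d-separation $(\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z)$ between disjoint sets of clusters holds in every member is coNP-complete. If it fails, it fails in a member with $O(k^2)$ variables.*

## 5 Annotated C-DAGs for $\mathcal L_2$-Inferences

A d-connecting walk can be shortened whenever two of its colliders share a cluster. Hedges allow no such shortcut. Each vertex of a hedge needs both a directed and a bidirected path to $\mathbf K$, and the vertices on those paths need both in turn. This recursion can express an alternating computation.

**Theorem 4 (Identification with unknown sizes).** *With unknown cluster sizes, deciding whether $P(\mathbf y\mid do(\mathbf x))$ is identifiable in $(H,I)$ is EXPTIME-complete. It can be decided in time $2^{O(r)}k^{O(1)}$. There is a constant $c>1$ such that no deterministic algorithm decides it in time $O(c^k)$. The lower bounds hold when $\mathbf X$ and $\mathbf Y$ are single clusters.*

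**Theorem 5 (Identification with known sizes).** *Deciding whether $P(\mathbf y\mid do(\mathbf x))$ is identifiable in every member with given cluster sizes is coNEXPTIME-complete if the sizes are written in binary. It is coNP-complete if they are written in unary.*

With an empty list, all of these problems take polynomial time. By Theorem 2, the bounds also apply to deciding whether pairwise faithful data always determine the effect.

### Word Games

Let $\Gamma$ be an alphabet with at least two letters. A partial map $f$ on $\Gamma^n$ is *pairwise* if it is given by a list of *forbidden* quadruples $(p,a,q,b)$ as follows: $f(w)=w'$ exactly when no forbidden quadruple has $w_p=a$ and $w'_q=b$.

**Definition 3 (Word game).** A *word game* consists of a start word $w^0\in\Gamma^n$, a set of *final* letters, and pairwise maps $f_1,\dots,f_4$. A word is final if its first letter is final, and the maps must be undefined on final words.

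A set $\mathcal W\ni w^0$ is *closed* if, for every non-final $w\in\mathcal W$ and each $d\in\{1,2\}$, it contains $f_{2d-1}(w)$ or $f_{2d}(w)$. Its *cost* is the number of final words in it.

**Lemma 1.** *(a) Deciding whether a word game has a closed set is EXPTIME-hard. For a language decidable in time $2^{O(m)}$ on inputs of length $m$, the reduction has a fixed alphabet and $n=O(m)$.*

*(b) Deciding whether there is a closed set of cost at most $s$, for $s\ge1$ in binary, is NEXPTIME-hard.*

### From Games to Hedges

Fix a word game. There are ten *phases* $i\in\mathbb Z_9\cup\{*\}$. The clusters are $\mathbf X,\mathbf Y,\mathbf S$ and, for each phase, $\mathbf B^i,\mathbf A^i_1,\mathbf A^i_2$ and *letter clusters* $\mathbf L^i_{p,a}$ for $1\le p\le n$ and $a\in\Gamma$. Thus $k=33+10n|\Gamma|$.

The directed edges, for all indices, are
$$\mathbf B^i\to\mathbf A_1^i\to\mathbf A_2^i\to\mathbf L^i_{1,a},\qquad \mathbf L^i_{p,a}\to\mathbf L^i_{p+1,b},\qquad \mathbf L^i_{n,a}\to\mathbf X,\qquad \mathbf S\to\mathbf X\to\mathbf Y .$$
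The bidirected edges are
$$\mathbf X\leftrightarrow\mathbf S\leftrightarrow\mathbf B^0,\qquad \mathbf Y\leftrightarrow\mathbf B^i,\qquad \mathbf Y\leftrightarrow\mathbf L^i_{p,a},\qquad \mathbf Y\leftrightarrow\mathbf A^*_d,$$
together with the following, for $i\in\mathbb Z_9$, $d\in\{1,2\}$ and $j\in\{2d-1,2d\}$:
$$\mathbf A^i_d\leftrightarrow\mathbf B^{i+j},\qquad \mathbf A^i_d\leftrightarrow\mathbf B^* .$$
The list consists of the following pairs, none of which is adjacent.

- **(I1)** $\{\mathbf L^i_{p,a},\mathbf L^i_{p,b}\}$ for every phase $i$ and all $a\ne b$.
- **(I2)** $\{\mathbf L^i_{p,a},\mathbf L^{i+j}_{q,b}\}$ for $i\in\mathbb Z_9$, $1\le j\le4$ and $(p,a,q,b)$ forbidden for $f_j$.
- **(I3)** $\{\mathbf L^i_{p,a},\mathbf L^*_{p,b}\}$ for $i\in\mathbb Z_9$, if $a\neq b$, or if $p=1$ and $a$ is not final.
- **(I4)** $\{\mathbf S,\mathbf L^0_{p,a}\}$ for $a\ne w^0_p$.

In a hedge, the directed path from a variable of $\mathbf B^i$ spells a word. That path crosses $\mathbf A^i_1$ and $\mathbf A^i_2$. Unless the word is final, the variables there can reach $\mathbf Y$ by bidirected edges only through variables that spell successor words. The cluster $\mathbf B^*$ counts the final words.

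**Lemma 2 (Hedges are closed sets).** *(a) If a member has a hedge for $P(\mathbf y\mid do(\mathbf x))$, then the game has a closed set of cost at most $|\mathbf B^*|$.*

*(b) If the game has a closed set of cost at most $s$, where $s\geq1$, then some member has a hedge, with $|\mathbf B^*|=s$ and every other cluster of size $|\Gamma|^n+2k$.*

### An Example with Only Large Counterexamples

The next result uses no faithfulness assumption. For sets $\mathbf T,\mathbf L$ and a positive $P$, let $\mathbf T_P\subseteq\mathbf T$ consist of the variables on which the conditional distribution $P(\mathbf l\mid\mathbf t)$ actually depends.

**Theorem 6 (Exponentially large counterexamples).** *For every $m$ there is an annotated C-DAG with $O(m)$ clusters, including clusters $\mathbf X,\mathbf Y$ and sets of clusters $\mathbf T,\mathbf L$, with two properties.*

1. *In every positive model of every member with at most $2^m$ variables,*
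$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf t_P}P(\mathbf y\mid\mathbf x,\mathbf t_P)\,P(\mathbf t_P).\tag{1}$$
2. *In some member, the effect is not identifiable.*

*Moreover, with unknown sizes it is PSPACE-hard to decide whether any two positive models of members, with the same clustered variables and the same $P(\mathbf v)$, agree on an effect.*

Every annotated C-DAG has members with $O(k^2)$ variables, so the first property is not vacuous for large $m$. The size bound in Theorem 1 is therefore optimal up to the constant in the exponent.

## 6 Annotated C-DAGs for $\mathcal L_3$-Inferences

Exponentially large counterexamples persist when all experiments are available. A query is *identifiable from experiments* in $G$ if any two positive models of $G$ that agree on every interventional distribution, including $P(\mathbf v)$, agree on it. We consider the effect of treatment on the treated.

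**Theorem 7 (Counterfactuals).** *With unknown cluster sizes, deciding whether $P(\mathbf y_{\mathbf x}\mid\mathbf x')$ is identifiable from experiments in every member is PSPACE-hard. For the annotated C-DAGs of Theorem 6, every positive model of a member with at most $2^m$ variables satisfies*
$$P(\mathbf y_{\mathbf x}\mid\mathbf x')=\sum_{\mathbf t_P}P(\mathbf y\mid\mathbf x,\mathbf t_P)\,P(\mathbf t_P\mid\mathbf x'),\tag{2}$$
*but in some member this query is not identifiable from experiments.*

## 7 Conclusions

For plain C-DAGs, cluster sizes do not affect identifiability, and inference takes polynomial time. Both properties fail once marginal separations between clusters may be stated. A complete method still exists, and it is efficient when few clusters occur in the list. In general, its exponential dependence on the number of clusters cannot be removed.

The exponential bounds concern reasoning at the level of clusters. If all variables are enumerated in the input, identification is in coNP. For determination of an effect without faithfulness, and for counterfactuals, we prove PSPACE-hardness and leave the exact complexity open.

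## A Appendix: Proofs

Section A.1 proves Theorems 1 and 2, and Section A.2 proves Theorem 3. Section A.3 proves Lemmas 1 and 2 and Theorems 4 and 5. Section A.4 proves Theorems 6 and 7.

### A.1 The Class of Members

A *partial member* is a diagram whose variables are assigned to clusters, whose edges are permitted, and in which no trek joins a listed pair. It may leave clusters empty and edges of $H$ unrealized.

**Lemma 3.** *(a) A diagram with permitted edges is a partial member if and only if every shadow is free and $\sigma(V)\cup\sigma(V')$ is free for every edge $V\leftrightarrow V'$.*

*(b) A partial member extends to a member by adding fewer than $2k$ variables to each cluster. The extension preserves hedges and d-connections.*

*Proof.* Two clusters are joined by a trek exactly when they contain descendants of one variable, or descendants of the two ends of a bidirected edge. This gives (a).

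For (b), add an isolated variable to each cluster, and a copy of each edge of $H$ on two new variables. Listed pairs are non-adjacent, so none becomes joined by a trek. The new variables are disconnected from the old ones. ∎

We call this extension *padding*.

*Proof of Theorem 1.* Every directed edge of $\widehat G$ either follows an edge of $H$, or stays in a cluster and strictly shrinks $\mathcal S$. So $\widehat G$ is acyclic. The shadow of $(\mathbf C,\mathcal S)$ is contained in $\mathcal S$, so $\widehat G$ is a partial member by Lemma 3(a).

Write $\mathcal S_{\mathbf C}=\{\mathbf C\}\cap\mathcal R$. An edge $\mathbf C\to\mathbf C'$ of $H$ is realized by $(\mathbf C,\mathcal S_{\mathbf C}\cup\mathcal S_{\mathbf C'})\to(\mathbf C',\mathcal S_{\mathbf C'})$. An edge $\mathbf C\leftrightarrow\mathbf C'$ is realized by $(\mathbf C,\mathcal S_{\mathbf C})\leftrightarrow(\mathbf C',\mathcal S_{\mathbf C'})$. Hence $\widehat G$ is a member, which gives both "only if" statements.

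Now let $G$ be any member. Group its variables into blocks by cluster and shadow. By Lemma 3(a), each block names a vertex of $\widehat G$. An edge $V\to V'$ has $\sigma(V')\subseteq\sigma(V)$, and an edge $V\leftrightarrow V'$ has $\sigma(V)\cup\sigma(V')$ free. So every edge between distinct blocks is an edge of $\widehat G$.

Add an isolated variable as the block of each unused vertex of $\widehat G$. The C-DAG over the blocks is then a spanning subgraph of $\widehat G$. By Fact 1, the d-separations of $\widehat G$ hold in $G$.

Finally, suppose two positive models of $G$ agree on $P(\mathbf v)$ but not on the query. Make the added variables independent fair coins. Fact 1 then gives two positive models of $\widehat G$ that agree observationally but not on the query. ∎

*Proof of Theorem 2.* Suppose the effect is identifiable in every member. Let $P$ come from a positive, pairwise faithful model of a member $G$. Let $N(V)$ consist of $V$ and all variables that are dependent on $V$ under $P$. This is the set of variables joined to $V$ by a trek in $G$.

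Group the variables into blocks by cluster and by the value of $N$. Since dependence is symmetric, for blocks $\alpha,\beta$ we have
$$\alpha\cap N(\beta)\neq\emptyset\iff\alpha\subseteq N(\beta)\iff\beta\subseteq N(\alpha).$$
Define a graph $G_P$ on the blocks. Between distinct blocks, it has every permitted edge $\alpha\to\beta$ with $N(\alpha)\subseteq N(\beta)$ and every permitted edge $\alpha\leftrightarrow\beta$ with $\alpha\subseteq N(\beta)$. This graph depends only on $H$ and $P$. It is acyclic because $N$ strictly grows along directed edges inside a cluster.

An edge $V\to V'$ of $G$ extends every trek that ends at $V$, so $N(V)\subseteq N(V')$. An edge $V\leftrightarrow V'$ gives $V\in N(V')$. Hence the C-DAG of $G$ over the blocks is a subgraph of $G_P$. In particular, $G_P$ realizes every edge of $H$.

Take a trek in $G_P$ between $\alpha$ and $\beta$, whose two directed paths start at $\alpha'$ and $\beta'$. Then $\alpha'\subseteq N(\beta')\subseteq N(\beta)$, and so $\beta\subseteq N(\alpha')\subseteq N(\alpha)$. Thus $\alpha$ and $\beta$ are joined by a trek in $G$, and their clusters are not a listed pair.

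So $G_P$ is a member, after adding isolated variables if sizes are prescribed. The effect is therefore identifiable in $G_P$. By Fact 1, the ID-algorithm applied to $G_P$ computes it from $P$.

Conversely, suppose two positive models of a member $G$ agree on $P(\mathbf v)$ but not on the effect. Every DAG has a positive faithful distribution on binary variables (Meek 1995). Applying this with a hidden parent for each bidirected edge gives a positive, pairwise faithful model $\mathcal M_0$ of $G$. In each of the two models, pair every variable with its counterpart in an independent copy of $\mathcal M_0$. The resulting models are positive and pairwise faithful. They agree observationally and disagree on the effect. ∎

### A.2 d-Separation

*Proof of Theorem 3.* Take a walk that d-connects $\mathbf A$ and $\mathbf B$ given $\mathbf Z$ in a member. Replace each occurrence of a variable by a new variable of the same cluster. The result is a path graph, and its treks map to treks of the member. So it is a partial member, with ends in $\mathbf A$ and $\mathbf B$, in which an interior vertex is a collider exactly when it lies in $\mathbf Z$. Choose a shortest path graph with these properties.

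No two colliders share a cluster. Otherwise we could delete the part between them and identify them. The merged collider has no children, so no trek passes through it.

No edge $V\to V'$ lies inside a cluster. Otherwise that cluster is outside $\mathbf Z$, because $V$ is not a collider. Then $V'$ is an endpoint, or its other edge points away from it. Contracting $V\to V'$ gives a vertex with the shadow and bidirected edges of $V$, and preserves all the required properties.

The colliders therefore cut the path into at most $k+1$ treks, each with at most $2k$ vertices. This path is a certificate that can be checked in polynomial time. Padding gives a member with $O(k^2)$ variables.

For hardness, take a 3-CNF formula with $n$ clauses. Use clusters $\mathbf T,\mathbf Z$, and $\mathbf L_{p,a}$ for each literal $a$ of clause $p$. Draw $\mathbf T\to\mathbf L_{1,a}$ and $\mathbf L_{n,a}\to\mathbf Z$. Draw $\mathbf L_{p,a}\to\mathbf L_{p+1,b}$ unless $a$ and $b$ are complementary. List all pairs of clusters with complementary literals.

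In a member, a trek between $\mathbf T$ and $\mathbf Z$ contains a directed path from $\mathbf T$ to $\mathbf Z$. This path selects a literal from each clause, with no two complementary. Conversely, a satisfying assignment gives such a path, which we pad. So $\mathbf T$ and $\mathbf Z$ are marginally d-separated in every member exactly when the formula is unsatisfiable. ∎

### A.3 Effect Identification

**Encoding a machine.** Consider a one-tape machine confined to $n$ cells, with a deterministic transition table. Write a configuration as $c_1\cdots c_n$, with the state attached to the scanned symbol, and put $c_0=c_{n+1}=\#$. The next content of cell $p$ is $\varphi(c_{p-1},c_p,c_{p+1})$ for a fixed function $\varphi$, which we extend arbitrarily to all triples.

Encode the configuration by the word with letters $w_p=(c_{p-1},c_p,c_{p+1})$. On all words of triples define
$$f(w)_q=\big(\varphi(w_{q-1}),\varphi(w_q),\varphi(w_{q+1})\big),\qquad\text{where }\varphi(w_0)=\varphi(w_{n+1})=\# .\tag{3}$$
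This map sends the encoding of a configuration to the encoding of its successor. Each component of $f(w)_q$ is either constant or determined by one letter of $w$. Forbidding the quadruples that violate these equations shows that $f$ is pairwise. If some triples are removed from the alphabet, the remaining quadruples define the restricted partial map.

*Proof of Lemma 1.* Consider an alternating machine on $n$ cells that halts on every branch, with its head on cell 1. Assume that its initial configuration is non-halting, and that every non-halting configuration has two moves, possibly equal. Define four transition tables by the following choice of move.

| | $f_1$ | $f_2$ | $f_3$ | $f_4$ |
|---|---|---|---|---|
| universal state | first | first | second | second |
| existential state | first | second | first | second |

Let $\Gamma$ consist of the triples that contain no rejecting state. A triple is final if its middle entry has an accepting state. Define $f_1,\dots,f_4$ by (3), and also forbid every quadruple $(1,a,1,b)$ with $a$ final. Let $w^0$ encode the initial configuration.

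Call a set of reachable configurations a *winning strategy* if it contains

- the initial configuration and no rejecting configuration,
- both successors of each of its universal configurations, and
- a successor of each of its existential configurations.

Since all branches halt, the machine accepts exactly when a winning strategy exists. The encodings of a winning strategy form a closed set. Conversely, the reachable configurations encoded in a closed set form a winning strategy. In both directions, accepting configurations correspond to final words.

(a) A language decidable in time $2^{O(t)}$, with $t\ge m$ polynomial in $m$, is accepted in alternating space $O(t)$ (Chandra, Kozen and Stockmeyer 1981). A step counter makes every branch halt within the same space bound. This gives both claims.

(b) Succinct 3SAT is NEXPTIME-complete (Papadimitriou and Yannakakis 1986). Its input is a circuit that maps an index to a clause of a formula with $2^m$ Boolean variables.

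Use the following polynomial-space machine. It universally chooses either a clause of the formula, or the clause $z\vee\neg z$ for some variable $z$. It existentially chooses a literal of that clause. It then erases everything else, writes the literal in a standard position, and accepts.

The accepting configurations of a winning strategy form a set of literals that meets every clause and every pair $\{z,\neg z\}$. If this set has at most $2^m$ elements, it is a satisfying assignment. Conversely, given a satisfying assignment, always choosing a true literal uses at most $2^m$ accepting configurations. Take $s=2^m$. ∎

*Proof of Lemma 2.* (a) The only parent of $\mathbf Y$ in $H$ is $\mathbf X$, so $\mathbf D=\mathbf Y$. Let $\mathbf F$ be a hedge, with $\mathbf K\subseteq\mathbf Y$.

Let $V\in\mathbf F$ lie in $\mathbf B^i$, $\mathbf A_1^i$ or $\mathbf A_2^i$. Its directed path to $\mathbf K$ meets a letter cluster of phase $i$ at each position. By (I1), its shadow contains exactly one such cluster at each position. So $V$ spells a word $w(V)$. If two such variables of the same phase are joined by a trek, so are their descendants. By (I1), they then spell the same word.

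Let $\mathcal W$ be the set of words spelled by variables of $\mathbf F\cap\mathbf B^i$ with $i\in\mathbb Z_9$.

The hedge contains a bidirected path from $\mathbf X$ to $\mathbf K$. This path can leave $\mathbf X\cup\mathbf S$ only by an edge $S\leftrightarrow B$ with $S\in\mathbf S$ and $B\in\mathbf B^0$. By (I4), $w(B)=w^0$. So $w^0\in\mathcal W$.

Now let $B\in\mathbf F\cap\mathbf B^i$ spell $w$, where $i\in\mathbb Z_9$, and fix $d\in\{1,2\}$. A directed path within $\mathbf F$ from $B$ to $\mathbf K$ contains some $A\in\mathbf A_d^i$, and $A$ also spells $w$. Follow a bidirected path within $\mathbf F$ from $A$ to $\mathbf K$. Its variables spell $w$ until it first leaves $\mathbf A^i_d$, arriving at a variable $B'$. There are two cases.

1. $B'\in\mathbf B^{i+j}$ with $j\in\{2d-1,2d\}$. By (I2), $f_j(w)=w(B')\in\mathcal W$. In particular, $w$ is not final.
2. $B'\in\mathbf B^*$. By (I3), $w$ is final and $w(B')=w$.

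A non-final word falls in case 1 for both values of $d$, so $\mathcal W$ is closed. A final word falls in case 2, so it is spelled by a variable of $\mathbf B^*$. The cost is therefore at most $|\mathbf B^*|$.

(b) Let $\mathcal W$ be closed, with cost at most $s$. Create variables $S\to X\to Y$. Consider the pairs $(i,w)$ with $w\in\mathcal W$, where either $i\in\mathbb Z_9$, or $i=*$ and $w$ is final. For each such pair create a *row*
$$B^{i,w}\to A_1^{i,w}\to A_2^{i,w}\to L_1^{i,w}\to\dots\to L_n^{i,w}\to X,\qquad L_p^{i,w}\in\mathbf L^i_{p,w_p}.$$
Add $X\leftrightarrow S\leftrightarrow B^{0,w^0}$. Join $Y$ by bidirected edges to every $B^{i,w}$, every $L_p^{i,w}$ and every $A_d^{*,w}$.

For $i\in\mathbb Z_9$, give each $A_d^{i,w}$ one bidirected edge. If $w$ is final, the edge goes to $B^{*,w}$. Otherwise it goes to $B^{i+j,f_j(w)}$, for some $j\in\{2d-1,2d\}$ with $f_j(w)\in\mathcal W$.

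We check Lemma 3(a). The shadows of $X$ and $Y$ are empty, and $\sigma(S)=\{\mathbf S\}$. Shadows in row $(i,w)$ are subsets of the free set $\{\mathbf L^i_{p,w_p}:1\le p\le n\}$. The edge $S\leftrightarrow B^{0,w^0}$ respects (I4), and the edges to phase $*$ respect (I3). The residues $\pm1,\dots,\pm4$ are distinct modulo 9, so the only listed pairs between phases $i$ and $i+j$ come from $f_j$. The remaining edges therefore respect (I2).

This is a partial member, and its whole vertex set is a hedge with $\mathbf K=\{Y\}$. It has at most $s$ variables in $\mathbf B^*$ and at most $|\Gamma|^n$ in every other cluster.

Add isolated variables until $|\mathbf B^*|=s$. Then pad without enlarging $\mathbf B^*$: realize each edge of $H$ at $\mathbf B^*$ between one fixed variable of $\mathbf B^*$ and a new variable. No neighbor of $\mathbf B^*$ is in $\mathcal R$, so these new variables have empty shadows and Lemma 3(a) still applies. The set $\{Y\}$ remains a c-component of $G[\mathbf Y]$, so the hedge survives. Fill the other clusters with isolated variables. ∎

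*Proof of Theorem 4.* For the upper bound, build $\widehat G$ and apply Theorem 1 and Fact 2.

By Lemma 2, the effect is non-identifiable exactly when the game has a closed set. Lemma 1(a) and closure of EXPTIME under complement give hardness.

By the time hierarchy theorem, some language is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. For this language, the reduction takes polynomial time and gives $k\le\gamma m$ for a constant $\gamma$. An algorithm with running time $O(2^{k/\gamma})$ would decide the language in time $O(2^m)$. Take $c=2^{1/\gamma}$. ∎

*Proof of Theorem 5.* To certify non-identifiability, guess a member with the given sizes and a hedge in it. Verification takes exponential time for binary sizes and polynomial time for unary sizes.

For binary sizes, hardness follows from Lemmas 1(b) and 2. The numbers $s$ and $|\Gamma|^n+2k$ have polynomially many bits.

For unary sizes, extend the 3-CNF construction of Section A.2 with clusters $\mathbf X,\mathbf Y$ and edges
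$$\mathbf X\to\mathbf Y,\qquad\mathbf Z\to\mathbf Y,\qquad\mathbf X\leftrightarrow\mathbf T\leftrightarrow\mathbf Y .$$
Give every cluster size $2k$.

A satisfying assignment gives a path $T\to\dots\to Z\to Y$. Add $X\to Y$ and $X\leftrightarrow T\leftrightarrow Y$. Then $\{X,T,Y\}$ is a hedge with $\mathbf K=\{T,Y\}$. Pad, and fill the clusters with isolated variables.

Conversely, any hedge contains a bidirected edge that leaves $\mathbf X$, and hence a variable of $\mathbf T$. That variable is an ancestor of $\mathbf Y$, so the formula is satisfiable. ∎

### A.4 Large Counterexamples

Take a deterministic machine on $n$ cells with a unique accepting configuration. Let its halting configurations be fixed points. Let $\Gamma$ contain all triples, and let $f$ be the total pairwise map (3). Let $w^0$ and $w^{\rm acc}$ encode the initial and accepting configurations.

The *height* of a word is the least number of applications of $f$ that takes it to $w^{\rm acc}$, or $\infty$ if there is none. The heights of $w$ and $f(w)$ are both infinite, or are finite and differ by at most one. Let $h$ be the height of $w^0$.

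Use clusters $\mathbf X,\mathbf Y,\mathbf E$, and $\mathbf T^i,\mathbf L^i_{p,a}$ for $i\in\mathbb Z_3$. The edges are
$$\mathbf T^i\to\mathbf L^i_{1,a},\qquad\mathbf L^i_{p,a}\to\mathbf L^i_{p+1,b},\qquad\mathbf L^i_{n,a}\to\mathbf Y,\qquad\mathbf X\to\mathbf Y\leftarrow\mathbf E,$$
$$\mathbf X\leftrightarrow\mathbf T^0,\qquad\mathbf T^i\leftrightarrow\mathbf T^{i+1},\qquad\mathbf T^i\leftrightarrow\mathbf E\leftrightarrow\mathbf Y .$$
The list consists of

- $\{\mathbf L^i_{p,a},\mathbf L^i_{p,b}\}$ for $a\ne b$;
- $\{\mathbf L^i_{p,a},\mathbf L^{i+1}_{q,b}\}$ for $(p,a,q,b)$ forbidden for $f$;
- $\{\mathbf X,\mathbf L^0_{p,a}\}$ for $a\neq w^0_p$;
- $\{\mathbf E,\mathbf L^i_{p,a}\}$ for $a\ne w^{\rm acc}_p$.

Put $\mathbf T=\bigcup_i\mathbf T^i$ and $\mathbf L=\bigcup_{i,a}\mathbf L^i_{n,a}$.

**Lemma 4.** *Equations (1) and (2) hold in every positive model of a member with $|\mathbf T|\le h$. If $h=\infty$, this covers all members.*

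*Proof.* Let $\mathbf T'$ be the set of ancestors of $\mathbf L$ in $\mathbf T$. As in Lemma 2, each variable of $\mathbf T'$ spells one word. Adjacent variables of $\mathbf T'$ spell equal words or words related by $f$. A variable of $\mathbf T'$ adjacent to $\mathbf X$ spells $w^0$, and one adjacent to $\mathbf E$ spells $w^{\rm acc}$.

Let $\mathbf A=\mathbf X\cup\mathbf T'\cup\mathbf E$. A shortest path from $\mathbf X$ to $\mathbf E$ in $G[\mathbf A]$ would have its interior in $\mathbf T'$. Comparing heights along it shows that $h$ would be finite and $|\mathbf T'|\ge h+1$. So there is no such path.

Let $\mathbf A_1$ be the union of the connected components of $G[\mathbf A]$ that meet $\mathbf X$. Let $\mathbf A_2=\mathbf A\setminus\mathbf A_1$, which contains $\mathbf E$. Both sets are closed under taking parents. No bidirected edge joins $\mathbf A_1$ to $\mathbf A_2\cup\mathbf Y$. Writing $\mathbf U_Y$ for the exogenous arguments of $\mathbf Y$, we obtain
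$$\mathbf A_1\perp\!\!\!\perp(\mathbf A_2,\mathbf U_Y).\tag{4}$$

The set $\mathbf L$ is a function of $\mathbf T'$ and of the exogenous arguments of the letter clusters. Those clusters have no bidirected edges in $H$, so their exogenous arguments are independent of $(\mathbf X,\mathbf E,\mathbf T,\mathbf U_Y)$. Hence $\mathbf T_P\subseteq\mathbf T'$ and
$$P(\mathbf l\mid\mathbf x,\mathbf e,\mathbf t,\mathbf u_Y)=P(\mathbf l\mid\mathbf t)=P(\mathbf l\mid\mathbf t_P).\tag{5}$$
The last equality uses positivity, which lets us change the coordinates outside $\mathbf T_P$ one at a time.

Since $\mathbf T_P\subseteq\mathbf A_1\cup\mathbf A_2$, equation (4) gives $\mathbf X\perp\!\!\!\perp(\mathbf E,\mathbf U_Y)\mid\mathbf T_P$. Together with (5), this gives $\mathbf X\perp\!\!\!\perp(\mathbf E,\mathbf U_Y,\mathbf L)\mid\mathbf T_P$. The potential response $\mathbf Y_{\mathbf x}$ is a function of $(\mathbf E,\mathbf U_Y,\mathbf L)$. Thus $\mathbf Y_{\mathbf x}\perp\!\!\!\perp\mathbf X\mid\mathbf T_P$, and consistency yields (1) and (2). ∎

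**Lemma 5.** *If $h<\infty$, then some member has a hedge for $P(\mathbf y\mid do(\mathbf x))$. In that member, $P(\mathbf y_{\mathbf x}\mid\mathbf x')$ is not identifiable from experiments.*

*Proof.* Take the edges $X\to Y\leftarrow E$ and
$$X\leftrightarrow T_0\leftrightarrow\dots\leftrightarrow T_h\leftrightarrow E\leftrightarrow Y,\qquad T_j\in\mathbf T^{j\bmod3}.$$
Give each $T_j$ its own directed row of letter variables, spelling $f^j(w^0)$ and pointing into $Y$. This is a partial member by Lemma 3(a), and we pad it. The displayed path is a hedge with $\mathbf K=\{T_0,\dots,T_h,E,Y\}$.

We now define two models. Put fair bits $U_0,\dots,U_{h+2}$ on the displayed edges, in order. A *noisy copy* of a bit flips it independently with probability $1/4$. The models share the following mechanisms.

- $T_j=U_j\oplus U_{j+1}$ and $E=U_{h+1}\oplus U_{h+2}$.
- Each letter variable in a row is a noisy copy of its parent.
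- If $X=0$, then $Y$ is a noisy copy of the parity of $U_{h+2}$, $E$ and the last variables of all rows. Otherwise $Y$ is a private fair bit.
- Padding variables are private fair bits.

In both models, a private fair coin decides whether $X=0$. If $X\neq0$, then $X=1+U_0$ in the first model, and $X=1+U'$ in the second, where $U'$ is a private fair bit. Both models are positive.

The models agree under every intervention that includes $X$. Under any other intervention, they coincide on the event $X=0$. On the event $X\neq0$, all other variables are functions of private noise and of the bits $U_j\oplus U_{j+1}$. These are jointly independent of $U_0$. So on this event, in both models, $X$ is uniform on $\{1,2\}$ and independent of the other variables. The models therefore agree on all interventional distributions.

However, $Y_{X=0}$ is the sum modulo 2 of $U_0$ and finitely many independent flips. It equals $U_0$ with probability greater than $1/2$. Hence $P(Y_{X=0}=0\mid X=1)$ exceeds $1/2$ in the first model and equals $1/2$ in the second. The padding variables are independent of the rest, so the cluster-level queries differ too. ∎

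*Proof of Theorems 6 and 7.* Use a machine that runs through an $m$-bit counter, clears its tape and accepts. Its alphabet is fixed and $n=O(m)$, so there are $O(m)$ clusters. Also $2^m\le h<\infty$. Lemma 4 gives (1) and (2) for all members with at most $2^m$ variables. Lemma 5 gives the non-identifiable member.

For hardness, use a polynomial-space machine for a PSPACE-complete language that clears its tape and returns its head before accepting. If it rejects, then $h=\infty$, and (1) and (2) determine both queries from $P$ in every member. If it accepts, Lemma 5 shows that neither query is determined. Since PSPACE is closed under complement, both decision problems are PSPACE-hard. ∎
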